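# A Short Proof of Local Quadratic Convergence for the Avriel–Dauer Homotopy Iteration

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $f:R^n\to R$ have gradient $F$ and locally Lipschitz continuous Hessian $F_x$. To locate a stationary point of $f$, Avriel and Dauer [2] used the embedding method of Davidenko [4] to derive the iteration

$$(1.1)\qquad x^{k+1}=x^k-[(1-\lambda_k)I+\lambda_kF_x(x^k)]^{-1}F(x^k),\qquad \lambda_{k+1}=h(\lambda_k),$$

where $h:R\to R$ is twice continuously differentiable, $h(1)=1$ and $h'(1)=0$. Their main result on (1.1) is the rate theorem [2, Theorem 3.5]. It concerns a stationary point $x^*$ at which the Hessian and the matrices in (1.1) are nonsingular. If $\lambda_k\to1$ and $x^0$ is near $x^*$, then $(x^k,\lambda_k)$ converges to $(x^*,1)$ at least Q-quadratically. We give a short, self-contained proof of this theorem.

In Section 2 we observe that the step in $x$ is an *exact* Newton step for the homotopy, taken in the pair $(x,\lambda)$ and aimed at $\lambda=1$. The error after one step is therefore governed by a single Taylor remainder, and the theorem follows in Section 3 with no preliminary propositions. Sections 4 and 5 are supplementary. They treat the termination theorem of [2] for quadratic functions, and its global convergence theorems for damped steps with positive definite matrices.

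There are two earlier routes to the rate theorem. The proof in [2] uses three propositions to show that the iteration map has zero derivative at $(x^*,1)$, and then appeals to the second derivative of that map. This second derivative need not exist when $F_x$ is only Lipschitz continuous (Remark 3.2). A shorter route treats (1.1) as Newton's method with a perturbed Jacobian; see Ortega and Rheinboldt [7, Section 11.2], Dennis and Moré [5], Kelley [6, Section 5.4] and Cătinaş [3]. There one splits the error into a Newton error and a Jacobian error, estimates each, and recombines them. Our proof neither differentiates the iteration map nor splits the error. The saving over the second route is smaller than that over the first: it is the removal of the perturbation analysis.

The closest precedent known to us is the treatment of a regularization or smoothing parameter as an extra Newton variable, by Sun [9] and by Qi, Sun and Zhou [8], for complementarity problems. That device is not ours. What we add is the observation that (1.1) already contains such a step, and the resulting proof. The passage from a Q-rate for the pair to an R-rate for $x^k$ follows Tapia [10], as it does in [2].

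## 2. Derivation

Fix any $a\in R^n$, write $z=(x,\lambda)$, and set

$$H(z)=(1-\lambda)(x-a)+\lambda F(x),\qquad M(z)=(1-\lambda)I+\lambda F_x(x).$$

The homotopy $H$ is affine in $\lambda$ and equals $F$ at $\lambda=1$. Its partial derivatives thus satisfy

$$(2.1)\qquad H_x=M,\qquad H+(1-\lambda)H_\lambda=F.$$

Where $M(z)$ is nonsingular, let $x^+=x-M(z)^{-1}F(x)$ be the point produced by (1.1). By (2.1), for every $y\in R^n$,

$$(2.2)\qquad H(z)+DH(z)\big((y,1)-z\big)=F(x)+M(z)(y-x)=M(z)(y-x^+).$$

So the linearization of $H$ at $z$ vanishes at $(x^+,1)$. This is the Newton step referred to above.

The derivative $DH=(M,\;F(x)-x+a)$ is locally Lipschitz continuous. If $L$ is a Lipschitz constant for it on a ball containing $z$ and $w$, then integrating along the segment from $z$ to $w$ gives the usual Taylor bound

$$(2.3)\qquad \|H(w)-H(z)-DH(z)(w-z)\|\le \int_0^1 Lt\,\|w-z\|^2\,dt=\tfrac L2\|w-z\|^2 .$$

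Here and below, vector norms are Euclidean.

## 3. Local convergence for the general case

The following statement contains Theorem 3.5 and Corollary 3.6 of [2]. As there, $\lambda_0$ need not be close to 1, and no matrix is required to be positive definite.

**Theorem 3.1.** *Let $F_x$ be locally Lipschitz continuous and $F(x^*)=0$. Let $h$ be twice continuously differentiable with $h(1)=1$ and $h'(1)=0$, and let $\lambda_0$ be such that $\lambda_k\to1$. Suppose that $F_x(x^*)$ and all the matrices $M(x^*,\lambda_k)$ are nonsingular.*

*Then for every $x^0$ sufficiently near $x^*$, the iterates $z^k=(x^k,\lambda_k)$ of (1.1) are well defined and converge to $z^*=(x^*,1)$. Moreover, there are $C>0$ and $m$, independent of $x^0$, such that for all $k\ge m$,*

$$(3.1)\qquad \|z^{k+1}-z^*\|\le C\|z^k-z^*\|^2,\qquad \|x^k-x^*\|\le C^{-1}2^{-2^{k-m}}.$$

*Thus $\{z^k\}$ converges at least Q-quadratically, and $\{x^k\}$ at least R-quadratically.*

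*Proof.* The map $T(z)=(x^+,h(\lambda))$ is continuous on the open set where $M$ is nonsingular, and this set contains $z^*$. Since $H(z^*)=0$, taking $y=x^*$ in (2.2) and $w=z^*$ in (2.3) gives

$$\|M(z)(x^+-x^*)\|\le\tfrac L2\|z-z^*\|^2$$

for $z$ near $z^*$. There $M^{-1}$ is bounded and $h(\lambda)-1=O(|\lambda-1|^2)$. Hence, for some $C>0$ and all $z$ in an open ball $B$ about $z^*$,

$$(3.2)\qquad \|T(z)-z^*\|\le C\|z-z^*\|^2 .$$

Take the radius of $B$ to be at most $1/(2C)$, so that $T(B)\subset B$.

The orbit starting at $(x^*,\lambda_0)$ is $\{(x^*,\lambda_k)\}$. It stays in the domain of $T$ and enters $B$ at some index $m$. By continuity, for every $x^0$ near $x^*$ the first $m$ steps are also defined and $z^m\in B$. Then (3.2) applies at all later steps and gives $C\|z^k-z^*\|\le 2^{-2^{k-m}}$ for $k\ge m$. This proves convergence and (3.1). □

The case $h\equiv1$, $\lambda_0=1$ is the classical local theorem for Newton's method. To the usual proof of that special case we have added only the identity (2.1), the expansion of $h$, and the continuity argument that allows a distant $\lambda_0$.

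The next three remarks compare the statement with that of [2]. They play no part in the proof.

**Remark 3.2.** Our smoothness hypothesis is the standing one of [2]. It does not make $T$ twice differentiable. For $f(x)=x^2/2+|x|^3/3$ and $\lambda=1$ we have $x^+=x|x|/(1+2|x|)$, which has no second derivative at $x^*=0$.

**Remark 3.3.** Nonsingularity of $M(x^*,\lambda_k)$ is assumed in [2] just before Proposition 3.3. Nonsingularity of $F_x(x^*)$ is stated in [2, Theorem 3.1] and used in [2, Proposition 3.4]. It cannot be omitted. If $f\equiv0$, $h(\lambda)=1-\frac12(\lambda-1)^2$ and $\lambda_0=0$, then every step is defined, but $x^k=x^0$ for all $k$.

**Remark 3.4.** In terms of the convergence factors of [2, 7], the bounds (3.1) give $Q_2\{z^k\}<\infty$ and $R_2\{x^k\}<1$. These are the conclusions reached in [2]; see its (3.11). The definitions in [2] also ask that the factors be positive, but this cannot be part of the theorem. Take $f(x)=\frac12\|x\|^2$, $\lambda_0=0$ and $h(\lambda)=1-\alpha(\lambda-1)^2$ with $0\le\alpha<1$. Then $x^k=0$ for $k\ge1$, so $R_2\{x^k\}=0$ and $Q_2\{z^k\}=\alpha$. For $\alpha=0$ both factors vanish. For $\alpha>0$ the example shows that the order two for $\{z^k\}$ cannot be improved.

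## 4. Termination for quadratic functions

Identity (2.1) holds for any differentiable map $F$, whether or not it is a gradient. If $H(y(\lambda),\lambda)=0$ along a differentiable curve, then $My'=-H_\lambda$, and so

$$(4.1)\qquad (1-\lambda)My'=-F(y).$$

This is the Davidenko equation [2, (2.9)] in the variable $\lambda$. We use it to replace the matrix computation in the proof of [2, Theorem 4.1]. The outline of that proof, which was motivated by Vial and Zang [11], is retained.

Let $f$ be quadratic with Hessian $Q$. Given square matrices $A_k$, define

$$M_k(\lambda)=(1-\lambda)I+\lambda A_k,\qquad y_k(\lambda)=x^k-M_k(\lambda)^{-1}F(x^k).$$

Choose $\lambda_k$ with $M_k(\lambda_k)$ nonsingular, and put $x^{k+1}=y_k(\lambda_k)$ and $p^{k+1}=x^{k+1}-x^k$. Consider the conditions

$$(4.2)\qquad A_kp^i=F(x^i)-F(x^{i-1}),\qquad i=1,\dots,k,$$

$$(4.3)\qquad (1-\lambda_k)F(x^{k+1})^Ty_k'(\lambda_k)=0 .$$

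The first is the secant relation. Since $y_k'=(A_k-I)M_k^{-2}F(x^k)$, the second is the search condition [2, (4.2)].

**Theorem 4.1.** *Let $f$ be quadratic, let (4.2) and (4.3) hold, and let $M_k(\lambda_k)^{-1}$ be positive definite. If $p^{k+1}$ lies in the span of $p^1,\dots,p^k$, then $F(x^{k+1})=0$.*

*Proof.* Let $G(y)=F(x^k)+A_k(y-x^k)$. By (4.2), $A_k$ and $Q$ agree on the span, so $G(x^{k+1})=F(x^{k+1})$. The homotopy of $G$ with $a=x^k-F(x^k)$ equals $M_k(\lambda)(y-x^k)+F(x^k)$, and its zero curve is $y_k$. Applying (4.1) to $G$ turns (4.3) into

$$F(x^{k+1})^TM_k(\lambda_k)^{-1}F(x^{k+1})=0.$$

Hence $F(x^{k+1})=0$. □

**Corollary 4.2.** *If these hypotheses hold for $k=1,\dots,n$, then one of $x^0,\dots,x^{n+1}$ is stationary. If also $p^1,\dots,p^n$ are linearly independent, then $A_n=Q$.*

*Proof.* If $p^1=0$, then $F(x^0)=0$. Otherwise some $p^{k+1}$ with $1\le k\le n$ lies in the span of its predecessors, and Theorem 4.1 applies. The last assertion follows from (4.2). □

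The independence proviso is absent from [2, Corollary 4.2], but it cannot simply be dropped. If $x^0$ is stationary, then $A_k=I$ satisfies all the other hypotheses, whatever $Q$ may be.

## 5. Global convergence of the damped iteration

Let $\lambda(x)$ be a continuous function such that $P(x)=M(x,\lambda(x))^{-1}$ exists and is positive definite for every $x$. Put

$$x_\alpha=x-\alpha P(x)F(x),\qquad S(x,\delta)=\{x_\alpha:\ \alpha>0,\ f(x_\alpha)\le f(x)-\delta\|F(x)\|^2\}.$$

Theorems 5.3 and 5.4 of [2] are proved separately there, one by closed point-to-set maps and the other by explicit estimates. Both follow from one sufficient decrease argument of the standard kind (Armijo [1]; see also [7, Chapter 14]). We claim no novelty for this argument. It does not need the separate Lipschitz assumption (ii) of [2, Theorem 5.4].

**Proposition 5.1.** *For each compact $K\subset R^n$ there is a $\delta>0$ such that $S(x,\delta)$ is nonempty for all $x\in K$.*

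*Proof.* Taylor's formula gives $f(x_\alpha)-f(x)=-\alpha F(x)^TW(x,\alpha)F(x)$, where

$$W(x,\alpha)=P(x)-\alpha P(x)\Big[\int_0^1(1-t)F_x(x_{t\alpha})\,dt\Big]P(x).$$

The matrix $W$ is continuous, and $W(x,0)=P(x)$ is positive definite. By compactness there are $\alpha,c>0$ such that $u^TW(x,\alpha)u\ge c$ for all $x\in K$ and $\|u\|=1$. Take $\delta=\alpha c$. □

**Theorem 5.2.** *With $\lambda(x)$ as above, every limit point of $\{x^k\}$ is stationary in each of the following cases:*

*(i) for every $k$, the point $x^{k+1}$ minimizes $f$ on the ray $\{(x^k)_\alpha:\alpha\ge0\}$;*

*(ii) for some $\delta>0$ and every $k$, $x^{k+1}\in S(x^k,\delta)$.*

*If the level set $\Omega=\{x:f(x)\le f(x^0)\}$ is bounded, then limit points exist in both cases, and there is a $\delta>0$ such that $S(x,\delta)$ is a nonempty subset of $\Omega$ for all $x\in\Omega$.*

*Proof.* Let $x^{k_j}\to\bar x$. The sequence $\{f(x^k)\}$ is nonincreasing, so it converges to $f(\bar x)$. For some $\delta>0$ and all $j$,

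$$\delta\|F(x^{k_j})\|^2\le f(x^{k_j})-f(x^{k_j+1}).$$

In case (ii) this holds by definition. In case (i) it follows from Proposition 5.1, applied to a closed ball containing the subsequence. The right side tends to zero, so $F(\bar x)=0$.

If $\Omega$ is bounded, then it is compact. It contains all the iterates, and it contains $S(x,\delta)$ whenever it contains $x$. The remaining assertions follow from compactness and Proposition 5.1 with $K=\Omega$. □
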